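# Multipliers as Measurements: A Short Proof of Wild Bootstrap Consistency in Nonparametric Split-Plot Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

When several groups of subjects are followed over time and the outcome is ordinal or skewed, treatments can be compared through relative effects estimated from ranks. Umlauft et al. (2017) calibrate the resulting multiple tests and simultaneous confidence intervals by a wild bootstrap. Their main theorem says that, given the data, the bootstrap statistic has the same normal limit as the estimator. Its proof combines a conditional Lindeberg–Feller argument with a case analysis of the covariance matrix, and it relies on earlier work for the limit of the estimator and for the consistency of the estimated covariances.

Here, a short and self-contained proof is given. If each multiplier is read as one more measurement on its subject, a single second-moment bound linearizes both the estimator and its bootstrap version. The central limit theorem for independent and identically distributed vectors then finishes the argument, and no conditional covariance is computed or estimated. Ties and singular covariance matrices are allowed, and the multipliers only need mean zero and variance one.

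**Keywords:** Projection Method, Rank Statistics, Relative Effects, Split-Plot Designs, Wild Bootstrap

## 1 Introduction

Many clinical and psychological studies record a score on each subject at several time points and in several treatment groups. Means are then often unsuitable effect measures. The unweighted relative effects studied by Konietschke et al. (2012) and Brunner et al. (2017) are an alternative, since they need only an ordering of the outcomes and do not depend on the sample sizes. Multiple tests and simultaneous confidence intervals for these effects require an approximation to the joint distribution of their rank estimators.

The wild bootstrap is one such approximation. Zapf et al. (2015) used it for areas under ROC curves, and Friedrich et al. (2017) for repeated measures with hypotheses about distribution functions. For relative effects in general split-plot designs, its consistency is Theorem 3.1 of Umlauft et al. (2017). Their proof fixes the data, verifies a Lindeberg condition and identifies the limit of the conditional covariance matrix entry by entry. Dobler et al. (2020) obtained the analogous result for componentwise effects in multivariate designs by empirical process theory and the functional delta-method. Empirical processes also underlie the recent treatment of within-subject permutations by Dobler et al. (2026).

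A second line of work concerns $U$-statistics. Their weighted bootstrap was studied by Janssen (1994), and weights that are sums of individual multipliers are treated in Bose & Chatterjee (2018, ch. 4). Closest in method to the present work are Bücher & Kojadinovic (2016). For one sample of mixing observations, they linearize a $U$-statistic and its multiplier replicates and prove their joint unconditional convergence. The passage from two replicates to a conditional limit goes back to Hoeffding (1952); see Bücher & Kojadinovic (2019) for the bootstrap formulation.

Our aim is to prove the theorem of Umlauft et al. (2017) with no estimate beyond the one that the asymptotic normality of the estimator needs anyway. To this end, the multiplier is attached to the observations of its subject. Up to a product of two small terms, the bootstrap statistic is then an average of a fixed kernel over pairs of subjects, just like the estimator. The projection argument of Hoeffding (1948) therefore handles both at once. Projection, additive weights, the pairing of observations with weights and the two-replicate argument are all known devices. The contribution is their combination, which removes the conditional analysis from the proof.

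In what follows, $\mathbf I_m$ is the $m\times m$ identity matrix, $\mathbf 1_m$ is the vector of $m$ ones, $\otimes$ is the Kronecker product and $\mathbb 1\{\cdot\}$ is an indicator. A tuple of column vectors is read as one stacked vector. The arrows $\xrightarrow{d}$ and $\xrightarrow{p}$ denote convergence in distribution and in probability.

Section 2 sets up the model, the estimators and their covariance matrix. Section 3 contains the theorem and the representation behind its proof, and Section 4 compares the argument with the earlier ones. The proofs are collected in the Appendix.

## 2 Statistical Model and Asymptotics

Consider $a$ groups and $d$ repeated measures, with $a$ and $d$ fixed. The data $\mathbf X$ consist of $N=n_1+\dots+n_a$ independent random vectors

$$
\mathbf X_{ik}=(X_{i1k},\dots,X_{idk})',\qquad i=1,\dots,a;\ k=1,\dots,n_i,
$$

which are identically distributed within each group. The last assumption is relaxed in Section 3.3. The dependence between the measurements on one subject is arbitrary.

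Let $c(u)=\mathbb 1\{u>0\}+\frac12\mathbb 1\{u=0\}$, so that $F_{ij}(x)=\mathbb E\,c(x-X_{ijk})$ is the normalized distribution function of $X_{ijk}$. The *pairwise relative effects* and the *relative treatment effects* are

$$
w_{rsij}=\int F_{rs}\,dF_{ij}=\mathbb E\,F_{rs}(X_{ijk}),\qquad 
p_{ij}=\frac1{ad}\sum_{r=1}^a\sum_{s=1}^d w_{rsij}.
$$

Collect the $w_{rsij}$ in a vector $\mathbf w$, with one block for each $(i,j)$ and with $(r,s)$ running within the blocks. All other quantities with four indices are arranged in the same way. Then $\mathbf p=(p_{11},\dots,p_{ad})'=\mathbf E_{ad}\mathbf w$, where $\mathbf E_{ad}=\mathbf I_{ad}\otimes\frac1{ad}\mathbf 1_{ad}'$.

### 2.1 Estimation

With $\widehat F_{ij}(x)=n_i^{-1}\sum_{k=1}^{n_i}c(x-X_{ijk})$, the rank estimators of the effects are

$$
\widehat w_{rsij}=\int\widehat F_{rs}\,d\widehat F_{ij}
=\frac1{n_in_r}\sum_{k=1}^{n_i}\sum_{\ell=1}^{n_r}c(X_{ijk}-X_{rs\ell}),\qquad
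\widehat{\mathbf p}=\mathbf E_{ad}\widehat{\mathbf w}.
$$

Since $c(u)+c(-u)=1$, we have $w_{rsij}+w_{ijrs}=\widehat w_{rsij}+\widehat w_{ijrs}=1$ and, for every $x$,

$$
\begin{aligned}
\mathbb E\,c(X_{ijk}-x)-w_{rsij}&=-\big[F_{ij}(x)-w_{ijrs}\big],\\
\frac1{n_i}\sum_{k=1}^{n_i}c(X_{ijk}-x)-\widehat w_{rsij}&=-\big[\widehat F_{ij}(x)-\widehat w_{ijrs}\big].
\end{aligned}
\tag{2.1}
$$

### 2.2 Asymptotics and the covariance matrix

Limits are taken as $N\to\infty$ with

$$
N/n_i\to\kappa_i\in(0,\infty),\qquad i=1,\dots,a. \tag{2.2}
$$

The limit distribution is described through the vector $\mathbf Z$ with entries

$$
Z_{rsij}=\frac1{n_i}\sum_{k=1}^{n_i}\big[F_{rs}(X_{ijk})-w_{rsij}\big]
-\frac1{n_r}\sum_{\ell=1}^{n_r}\big[F_{ij}(X_{rs\ell})-w_{ijrs}\big].
$$

(In Section 2.3 of Umlauft et al. (2017), this display carries hats on $F$ and $w$, which would make it vanish identically. Their formula (2.7) shows that the version above is meant.)

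Sorting the terms by subject gives $\mathbf Z=\sum_{g=1}^a n_g^{-1}\sum_{k=1}^{n_g}\mathbf Y_{gk}$, where

$$
(\mathbf Y_{gk})_{rsij}=\mathbb 1\{g=i\}\big[F_{rs}(X_{gjk})-w_{rsij}\big]
-\mathbb 1\{g=r\}\big[F_{ij}(X_{gsk})-w_{ijrs}\big]. \tag{2.3}
$$

Each $\mathbf Y_{gk}$ is a bounded, centred function of $\mathbf X_{gk}$ alone. Hence

$$
\boldsymbol\Sigma_N:=\operatorname{Cov}(\sqrt N\,\mathbf Z)=\sum_{g=1}^a\frac N{n_g}\operatorname{Cov}(\mathbf Y_{g1})
\ \longrightarrow\ \boldsymbol\Sigma:=\sum_{g=1}^a\kappa_g\operatorname{Cov}(\mathbf Y_{g1}),
$$

and $\mathbf V_N:=\mathbf E_{ad}\boldsymbol\Sigma_N\mathbf E_{ad}'$ converges to $\mathbf V:=\mathbf E_{ad}\boldsymbol\Sigma\mathbf E_{ad}'$. Neither the entries nor the ranks of these matrices will be needed.

## 3 The Wild Bootstrap

### 3.1 Consistency

Let the multipliers $\varepsilon_{ik}$, one for each subject, be independent and identically distributed (i.i.d.) and independent of $\mathbf X$. Their distribution is fixed, with mean zero and variance one. The wild bootstrap statistic of Umlauft et al. (2017) is $\widehat{\mathbf p}^{\varepsilon}=\mathbf E_{ad}\widehat{\mathbf w}^{\varepsilon}$, where

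$$
\widehat w^{\varepsilon}_{rsij}=\frac1{n_i}\sum_{k=1}^{n_i}\varepsilon_{ik}\big[\widehat F_{rs}(X_{ijk})-\widehat w_{rsij}\big]
-\frac1{n_r}\sum_{\ell=1}^{n_r}\varepsilon_{r\ell}\big[\widehat F_{ij}(X_{rs\ell})-\widehat w_{ijrs}\big]. \tag{3.1}
$$

Their main theorem is the following result for Rademacher multipliers, that is, for $P(\varepsilon_{ik}=\pm1)=1/2$.

**Theorem 3.1.** *Under (2.2), we have $\sqrt N(\widehat{\mathbf p}-\mathbf p)\xrightarrow{d}\mathcal N(\mathbf 0,\mathbf V)$, where $\mathbf V=\lim\mathbf V_N$. The conditional distribution of $\sqrt N\,\widehat{\mathbf p}^{\varepsilon}$ given the data converges weakly to the same limit in probability. That is,*

$$
\mathbb E\big[f(\sqrt N\,\widehat{\mathbf p}^{\varepsilon})\,\big|\,\mathbf X\big]\xrightarrow{p}\int f\,d\mathcal N(\mathbf 0,\mathbf V) \tag{3.2}
$$

*for every bounded continuous $f:\mathbb R^{ad}\to\mathbb R$.*

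No null hypothesis is assumed. Statement (3.2) is equivalent to convergence in probability of the conditional distribution in the bounded Lipschitz metric; see, e.g., Bücher & Kojadinovic (2019, Lemma 2.5).

### 3.2 Multipliers as additional measurements

Insert the definition of $\widehat F_{rs}$ into the first sum of (3.1), and apply the second line of (2.1) to the other sum. The two sums merge into

$$
\widehat w^{\varepsilon}_{rsij}=\frac1{n_in_r}\sum_{k=1}^{n_i}\sum_{\ell=1}^{n_r}(\varepsilon_{ik}+\varepsilon_{r\ell})\big[c(X_{ijk}-X_{rs\ell})-\widehat w_{rsij}\big]. \tag{3.3}
$$

The estimated distribution functions have disappeared, and only the number $\widehat w_{rsij}$ is still estimated.

To treat (3.3) together with the estimator, let $\eta=(\eta_{gk})$ be any i.i.d. array that is independent of $\mathbf X$ and satisfies $\mathbb E\eta_{gk}^2=1$. Write $\mu=\mathbb E\eta_{gk}$ and put

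$$
\begin{aligned}
U^{\eta}_{rsij}&=\frac1{n_in_r}\sum_{k=1}^{n_i}\sum_{\ell=1}^{n_r}(\eta_{ik}+\eta_{r\ell}-\mu)\big[c(X_{ijk}-X_{rs\ell})-w_{rsij}\big],\\
\mathbf Z^{\eta}&=\sum_{g=1}^a\frac1{n_g}\sum_{k=1}^{n_g}\eta_{gk}\mathbf Y_{gk}.
\end{aligned}
\tag{3.4}
$$

Both the constant array $\eta=1$, for which $\mu=1$, and the array $\eta=\varepsilon$, for which $\mu=0$, are admissible. Let $\overline\varepsilon_{i\cdot}$ denote the mean of the multipliers in group $i$. Adding and subtracting $w_{rsij}$ in (3.3), we obtain the exact identities

$$
\widehat w_{rsij}-w_{rsij}=U^{1}_{rsij},\qquad
\widehat w^{\varepsilon}_{rsij}=U^{\varepsilon}_{rsij}-(\overline\varepsilon_{i\cdot}+\overline\varepsilon_{r\cdot})\,U^{1}_{rsij}. \tag{3.5}
$$

The proof of Theorem 3.1 rests on (3.5) and one inequality.

**Lemma 3.2.** *For every such array $\eta$, all sample sizes and all $r,s,i,j$, including $r=i$,*

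$$
\mathbb E\big(U^{\eta}_{rsij}-Z^{\eta}_{rsij}\big)^2\le\frac{75}{n_in_r}.
$$

### 3.3 Varying dependence structures

The covariance formulas of Umlauft et al. (2017) treat the subjects of a group as identically distributed, but their model statement prescribes only the marginals. The proof covers this wider reading too. Since $\mathbf V_N=\mathbf E_{ad}\operatorname{Cov}(\sqrt N\mathbf Z)\mathbf E_{ad}'$ need not converge in that case, the conclusion is stated with $\mathbf V_N$ itself.

**Corollary 3.3.** *Let the distributions of the independent vectors $\mathbf X_{ik}$ vary with $k$ and $N$, with marginals $F_{ij}$ that do not depend on $k$. If the ratios $N/n_i$ are bounded and the multipliers are Rademacher variables, then for every bounded continuous $f$,*

$$
\begin{aligned}
\mathbb E f\big(\sqrt N(\widehat{\mathbf p}-\mathbf p)\big)-\int f\,d\mathcal N(\mathbf 0,\mathbf V_N)&\longrightarrow0,\\
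\mathbb E\big[f(\sqrt N\,\widehat{\mathbf p}^{\varepsilon})\,\big|\,\mathbf X\big]-\int f\,d\mathcal N(\mathbf 0,\mathbf V_N)&\xrightarrow{p}0.
\end{aligned}
$$

## 4 Discussion and Conclusion

The argument of Umlauft et al. (2017) has three parts. The first is the asymptotic normality of the estimator, which they quote. Here it is proved, using the case $\eta=1$ of Lemma 3.2. The second is the convergence of the conditional covariance matrix. It involves sixteen index configurations, six of which are written out, and each needs the consistency of an average of products of estimated terms. This part is absent here. Vector notation alone would shorten the case analysis but would leave the consistency to be proved, whereas (3.5) removes the need for it. The third part is a conditional central limit theorem for a data-dependent triangular array. It is replaced by the ordinary central limit theorem and the one-line calculation (A.3).

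Compared with the approach of Dobler et al. (2020), no weak convergence in function spaces, no differentiability of functionals and no outer probabilities are needed. Their condition $\int_0^\infty\sqrt{P(|\varepsilon_{11}|>x)}\,dx<\infty$ on the multipliers is also unnecessary for Theorem 3.1. Bücher & Kojadinovic (2016) allow serial dependence, and so work with a functional multiplier central limit theorem and with bounds for degenerate $U$-statistics under mixing. In a split-plot design, the subjects remain independent after their multipliers are attached, and counting index pairs suffices.

The scope of the simplification is the bootstrap limit theorem itself. The studentized statistics in Corollaries 3.2 and 3.3 of Umlauft et al. (2017) additionally require consistent variance estimators, which is a separate matter and is not treated here.

## Appendix A: The Proofs

### Proof of Theorem 3.1

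Let $\tilde\varepsilon$ be a copy of the array $\varepsilon$ that is independent of $(\mathbf X,\varepsilon)$.

First, within group $g$ the vectors $(1,\varepsilon_{gk},\tilde\varepsilon_{gk})'\otimes\mathbf Y_{gk}$ are i.i.d. and centred. Their covariance matrix is $\mathbf I_3\otimes\operatorname{Cov}(\mathbf Y_{g1})$, because $1,\varepsilon_{gk},\tilde\varepsilon_{gk}$ are orthonormal in $L^2$ and independent of $\mathbf Y_{gk}$. The groups are independent, so the multivariate central limit theorem and (2.2) give

$$
\sqrt N\,\big(\mathbf Z^{1},\mathbf Z^{\varepsilon},\mathbf Z^{\tilde\varepsilon}\big)\xrightarrow{d}\mathcal N(\mathbf 0,\mathbf I_3\otimes\boldsymbol\Sigma). \tag{A.1}
$$

Second, since $N/(n_in_r)\to0$, Lemma 3.2 and Slutsky's theorem show that (A.1) also holds with $\mathbf U$ in place of $\mathbf Z$. In particular, $\sqrt N\,\mathbf U^1$ is bounded in probability. Each $\overline\varepsilon_{g\cdot}$ has mean zero and variance $1/n_g$, so the product in (3.5) is $o_p(N^{-1/2})$. The same holds for $\tilde\varepsilon$. Using (3.5) and multiplying each block by $\mathbf E_{ad}$, we obtain

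$$
\sqrt N\,\big(\widehat{\mathbf p}-\mathbf p,\ \widehat{\mathbf p}^{\varepsilon},\ \widehat{\mathbf p}^{\tilde\varepsilon}\big)\xrightarrow{d}\mathcal N(\mathbf 0,\mathbf I_3\otimes\mathbf V). \tag{A.2}
$$

The three blocks of the limit are independent with distribution $\mathcal N(\mathbf 0,\mathbf V)$. The first block gives the assertion about the estimator.

Finally, we apply Hoeffding's two-replicate argument. Let $f$ be bounded and continuous. After subtracting a constant, we may assume that $\int f\,d\mathcal N(\mathbf 0,\mathbf V)=0$. Given $\mathbf X$, the two replicates are i.i.d. Therefore

$$
\mathbb E\Big[\Big(\mathbb E\big[f(\sqrt N\,\widehat{\mathbf p}^{\varepsilon})\,\big|\,\mathbf X\big]\Big)^2\Big]
=\mathbb E\big[f(\sqrt N\,\widehat{\mathbf p}^{\varepsilon})\,f(\sqrt N\,\widehat{\mathbf p}^{\tilde\varepsilon})\big]
\longrightarrow\Big(\int f\,d\mathcal N(\mathbf 0,\mathbf V)\Big)^2=0 \tag{A.3}
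$$

by (A.2). Convergence in mean square implies (3.2). $\square$

### Proof of Lemma 3.2

Fix $r,s,i,j$. By (2.3) and (3.4), we have $U^\eta_{rsij}-Z^\eta_{rsij}=(n_in_r)^{-1}\sum_{k,\ell}h_{k\ell}$, where

$$
\begin{aligned}
h_{k\ell}={}&(\eta_{ik}+\eta_{r\ell}-\mu)\big[c(X_{ijk}-X_{rs\ell})-w_{rsij}\big]\\
&-\eta_{ik}\big[F_{rs}(X_{ijk})-w_{rsij}\big]+\eta_{r\ell}\big[F_{ij}(X_{rs\ell})-w_{ijrs}\big].
\end{aligned}
$$

All three square brackets lie in $[-1,1]$, and $|\mu|\le1$. Thus $|h_{k\ell}|\le2|\eta_{ik}|+2|\eta_{r\ell}|+1$, and Minkowski's inequality gives $\mathbb E h_{k\ell}^2\le25$.

The records $\xi_{gk}=(\mathbf X_{gk},\eta_{gk})$ of different subjects are independent. Suppose that $(i,k)\ne(r,\ell)$. Given $\xi_{ik}$, the first term of $h_{k\ell}$ has mean $\eta_{ik}[F_{rs}(X_{ijk})-w_{rsij}]$, which cancels the second term, and the third has mean zero. Given $\xi_{r\ell}$, the first term has mean $-\eta_{r\ell}[F_{ij}(X_{rs\ell})-w_{ijrs}]$ by (2.1), which cancels the third term, and the second has mean zero. Hence

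$$
\mathbb E(h_{k\ell}\mid\xi_{ik})=\mathbb E(h_{k\ell}\mid\xi_{r\ell})=0\qquad\text{if }(i,k)\ne(r,\ell). \tag{A.4}
$$

Now consider $\mathbb E(h_{k\ell}h_{k'\ell'})$. If some subject occurs exactly once among $(i,k),(r,\ell),(i,k'),(r,\ell')$, condition on the records of all other subjects. One factor is then fixed and the other has mean zero by (A.4), so the expectation vanishes.

Otherwise, the four labels split into two pairs of equal labels. Either $k=k'$ and $\ell=\ell'$, or $r=i$ and one of $(k,k')=(\ell,\ell')$ and $(k,k')=(\ell',\ell)$ holds. Each of these three patterns comprises at most $n_in_r$ quadruples, and each quadruple contributes at most $25$ by the Cauchy–Schwarz inequality. Thus $\mathbb E\big(\sum_{k,\ell}h_{k\ell}\big)^2\le75\,n_in_r$, and division by $(n_in_r)^2$ completes the proof. $\square$

### Proof of Corollary 3.3

The matrices $\boldsymbol\Sigma_N=\sum_gNn_g^{-2}\sum_k\operatorname{Cov}(\mathbf Y_{gk})$ are bounded. Every subsequence therefore has a further subsequence along which $\boldsymbol\Sigma_N$ converges to some $\boldsymbol\Sigma$, and it suffices to prove both assertions along the latter. There, $\mathcal N(\mathbf 0,\mathbf V_N)$ converges weakly to $\mathcal N(\mathbf 0,\mathbf V)$ with $\mathbf V=\mathbf E_{ad}\boldsymbol\Sigma\mathbf E_{ad}'$.

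The left-hand side of (A.1) is a sum of $N$ independent centred vectors. Their norms are uniformly $O(N^{-1/2})$, and their covariance matrices add up to $\mathbf I_3\otimes\boldsymbol\Sigma_N\to\mathbf I_3\otimes\boldsymbol\Sigma$. Such a sum is asymptotically normal with the limiting covariance matrix, since Lindeberg's condition holds trivially (van der Vaart, 1998, Proposition 2.27). So (A.1) remains true.

The identities (3.5) are algebraic. The only properties of the data used in Lemma 3.2 are the independence of the subjects and their common marginals within each group. The rest of the proof of Theorem 3.1 thus applies unchanged. $\square$
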